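# On the Summability of the Zero-Replica Expansion in Spin Glass Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deformation of a quenched state by $e^{\lambda K}$, with $K$ a Gaussian field of unit variance, has an expansion in $\lambda^2$ whose coefficients are given by the overlap polynomials of Aizenman and Contucci. The series can diverge for every $\lambda\neq0$. We prove that for small $\lambda$ it is Borel summable to the true value, uniformly in the state and the volume, and that the sum continues analytically to all $\lambda>0$. For the Sherrington–Kirkpatrick field at fixed $\lambda$, the first $n$ identities generated by the squared overlap force its mean to be stable up to $\exp[-\Theta(\ln^2n)]$, and in general no better. The constant in the exponent is asymptotic to $\lambda^{-2}$ as $\lambda\to0$. The lower bound comes from an explicit state which agrees with a Ruelle state on all the replicas involved. We also show that the integer moments of the deformation's partition function, at strengths $\lambda\in\Lambda$, determine its quenched free energy in the class of all states if and only if $\sum_{\lambda\in\Lambda}\lambda^{-2}=\infty$.

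## 1. Introduction

This paper concerns the response of a spin glass to a Gaussian perturbation, and how much of that response can be read from finitely many replicas.

Configurations $\sigma^{(l)}\in\{-1,1\}^N$ drawn independently from a random Gibbs measure have overlaps $q_{l,m}=N^{-1}\sigma^{(l)}\cdot\sigma^{(m)}$. Their joint law $E$, averaged over the disorder, is the quenched state. Multiplying the Gibbs weights by $e^{\lambda K(\sigma)}$, where $K$ is an independent Gaussian field with covariance $q^2$, gives a deformed state $E_{\lambda K}$. In the Sherrington–Kirkpatrick (SK) model this amounts to a change of order $1/N$ in the temperature.

Aizenman and Contucci [1] called a state *stable* if $E_{\lambda K}=E$ for all $\lambda$. They showed that stability forces a family of overlap polynomials to have mean zero, and computed these polynomials by setting the number of replicas to zero. They also bounded the $k$-th derivative in $\lambda$ by a quantity of order $C^k(k!)^2$, uniformly in $N$. Bianchi, Contucci and Knauf [2] showed that all the Taylor coefficients arise by iterating one operator, and that the full infinite family of identities is equivalent to stability. Arguin and Chatterjee [3] proved that the deformation is continuous on infinite-volume states.

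These results do not say whether the series of a given observable determines its deformed mean, nor with what accuracy finitely many terms do. The replica method is exact order by order [4], but the recovery of quenched averages from integer moments is a long-recognized difficulty [5, 6]. For a single Gaussian variable, Borel summability in the variance was obtained in a zero-dimensional model in [7], and analyticity of a related scalar function in [8]. Here the number of Gaussian variables grows with the volume, and our estimates are independent of it.

The results are as follows.

1. Deformed averages are analytic in $\lambda^2$ in a fixed neighborhood of the positive axis, with bounds independent of the state. For the cavity field this domain is optimal up to a constant (Section 3).
2. For small $\lambda$ the zero-replica series is uniformly Borel summable. We find the optimal strip of analyticity of its Borel transform (Section 4).
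3. At fixed $\lambda$, the largest change in $E(q_{1,2}^2)$ compatible with the first $n$ identities is $\exp[-\Theta(\ln^2n)]$. We identify the constant as $\lambda\to0$. Imposing every other identity of the Ruelle states on the same replicas does not improve this rate (Section 5).
4. Integer moments at the strengths $\lambda\in\Lambda$ determine the free energy of the deformation, for all states, exactly when $\sum_\Lambda\lambda^{-2}=\infty$ (Section 6).

Throughout, $\lambda$ does not grow with the volume. The main estimate, a change of contour whose cost is independent of the dimension, is proved in the Appendix.

## 2. Quenched states and their deformations

### 2.a Notation

A *state* is the law $E$ of an infinite positive semidefinite matrix $(q_{l,m})$ with unit diagonal, invariant under finite permutations of the replicas. This includes all finite-volume quenched states and their limits. An *observable on $r$ replicas* is a bounded measurable function $Q$ of $(q_{l,m})_{l,m\le r}$. We allow $r=0$.

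Fix an integer $p\ge1$ and put $c_{l,m}=q_{l,m}^p$. Given the overlaps, let $K_1,K_2,\dots$ be centered Gaussian variables with covariance $c$. The SK field has $p=2$ and the cavity field has $p=1$. We write $Av$ for the average over all randomness, and $g$ for a standard Gaussian variable or vector. Define

$$
Z_\lambda=\lim_{\nu\to\infty}\frac1\nu\sum_{l\le\nu}e^{\lambda K_l},\qquad
\ll Q\gg_\lambda=Z_\lambda^{-r}\lim_{\nu\to\infty}\frac1{\nu^r}\sum_{l_1,\dots,l_r\le\nu}Q(l_1,\dots,l_r)\,e^{\lambda\sum_iK_{l_i}},\tag{2.1}
$$

where $Q$ is evaluated on the indicated replicas. The limits exist in probability, since averages over distinct indices are reverse martingales and repeated indices contribute $O(1/\nu)$ in $L^1$. As a conditional expectation of a positive variable, $Z_\lambda$ is positive.

The deformed state and the free energy increment are

$$E_{\lambda K}(Q)=Av\ll Q\gg_\lambda,\qquad \Phi(\lambda)=Av\ln Z_\lambda .$$

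By the law of large numbers, these are the usual quantities when the replicas are sampled from a Gibbs measure.

### 2.b The zero-replica series

For $|Q|\le1$ and an imaginary number $s$, let

$$f(t)=Av\big(Z_{\sqrt t}^{\,s}\ll Q\gg_{\sqrt t}\big),\qquad t\ge0.\tag{2.2}$$

The choice $s=0$ gives the deformed state. The choice $Q=1$ gives the characteristic function of $\ln Z_{\sqrt t}$.

A *finite system* is a probability measure $\mu$ on a finite family of unit vectors $v\in\mathbb R^d$, with $c_{l,m}=v_l\cdot v_m$. Write $Z(z)=\sum_v\mu(v)e^{z\cdot v}$, and let $\langle-\rangle_x$ be the average with weights $\mu(v)e^{x\cdot v}/Z(x)$. For such a system

$$
f(t)=\int F\,d\gamma_t,\qquad F(z)=Z(z)^{s-r}\sum_{v_1,\dots,v_r}Q\prod_{l=1}^r\mu(v_l)e^{z\cdot v_l},\tag{2.3}
$$

where $\gamma_t(dx)=(2\pi t)^{-d/2}e^{-x\cdot x/2t}dx$. By (2.1), the function $f$ of any state is a pointwise limit of averages of functions (2.3). The approximating systems give equal weights to the first $\nu$ replicas.

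Let $M_r=\sum_{l\ne m\le r}c_{l,m}$. Applying the Laplacian to $F$ replaces $Q$ by the following observable on $r+2$ replicas:

$$
D_sQ=Q\Big[s+M_r+2(s-r)\sum_{l\le r}c_{l,r+1}+(s-r)(s-r-1)\,c_{r+1,r+2}\Big].
$$

The operator $D_0$ is the $\delta^2$ of [1]. As in [2], the heat equation gives

$$2^kf^{(k)}(t)=Av\big(Z_{\sqrt t}^{\,s}\ll D_s^kQ\gg_{\sqrt t}\big),\tag{2.4}$$

$$\Phi(\lambda)=\frac12\int_0^{\lambda^2}\big[1-E_{\sqrt tK}(c_{1,2})\big]dt.\tag{2.5}$$

In integrated form these relations pass from finite systems to all states. For (2.5), uniform integrability follows from $|\ln Z|\le Z+Z^{-1}$ and Jensen's bound $Av\,Z^{\pm2}\le e^{2\lambda^2}$. Thus $f$ has the Taylor series

$$\sum_{k\ge0}\frac{a_k\,t^k}{2^kk!},\qquad a_k=E(D_s^kQ).\tag{2.6}$$

Each $a_k$ is a polynomial in $s$ of degree at most $2k$. For integers $n\ge0$, the same passage to the limit gives

$$Av\,Z_\lambda^n=E\big(e^{\lambda^2(n+M_n)/2}\big),\qquad E(D_n^k1)=E\big((n+M_n)^k\big).\tag{2.7}$$

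In a finite system, both sides of the second equality are $\Delta^kZ^n(0)$.

## 3. Analyticity in the strength of the deformation

For a finite system, (2.3) is holomorphic in $\operatorname{Re}t>0$. However, the total variation of $\gamma_t$ is $(|t|/\operatorname{Re}t)^{d/2}$, which gives no bound in the infinite-volume limit. Uniform bounds hold on sets of the form

$$\Omega_A=\{t:\ \operatorname{Re}t>0,\ \ |\operatorname{Im}t|\,\ln(2+1/\operatorname{Re}t)<A\}.$$

**Theorem 3.1.** *There are absolute constants $A_0,C>0$ such that, for every state, the function (2.2) extends holomorphically to $\Omega_{A_0}$ and satisfies $|f|\le C\,2^re^{\pi|s|/2}$ there.*

**Proof.** Consider first a finite system, and let

$$U_\eta=\{x+iy\in\mathbb C^d:\ \langle(y\cdot v)^2\rangle_x<\eta\}.\tag{3.1}$$

On $U_1$ we have $\operatorname{Re}Z(x+iy)=Z(x)\langle\cos(y\cdot v)\rangle_x\ge Z(x)/2$. Hence $F$ is holomorphic there, and $|F|\le2^re^{\pi|s|/2}$. Proposition A.1 gives the desired bound whenever $|t|\ln(2+T)$ is small enough, where $T=1/\operatorname{Re}(1/t)$.

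Now take $t=a+ib\in\Omega_{A_0}$ with $b\neq0$. For small $A_0$ we have $|b|\le1/2$. Put $a'=\min(a,|b|)$ and $t'=a'+ib$. Then $|t'|\le2|b|$, and the corresponding $T'$ is at most $\max(1,1/a)$. Therefore $|t'|\ln(2+T')\le4A_0$.

We have $\gamma_t=\gamma_{a-a'}*\gamma_{t'}$. For real $x$, the function $F(x+\cdot)$ is, up to a factor of modulus one, the function (2.3) of the system $\langle-\rangle_x$. So the bound at $t'$ implies the bound at $t$.

Averaging and Vitali's theorem extend the result to all states. ∎

**Corollary 3.2.** *For every $\lambda>0$ the map $E\mapsto E_{\lambda K}$ is injective.*

Indeed, if two deformed states agree at $\lambda$, then by (2.4) all derivatives of the corresponding functions $f$, with $s=0$, agree at $\lambda^2$. The functions then agree on $(0,\infty)$, and by continuity at $0$.

Neither the bounded width of $\Omega_{A_0}$ nor its logarithmic narrowing can be removed in general.

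**Proposition 3.3.** *Let $p=1$, $s=0$ and $Q=\mathbf 1[q_{1,2}=0]$. If $\operatorname{Re}t>0$ and $t\notin\Omega_{14}$, then $|f(t)|$ is unbounded over finite Ising systems.*

**Proof.** Take $N=2d$ with $d$ odd. Spread a total weight $e^L$ uniformly over the configurations $(\sigma,\sigma)$, $\sigma\in\{-1,1\}^d$, and a total weight $1$ over the two configurations $\pm(\mathbf 1,-\mathbf 1)$. The overlap vanishes exactly between the two families. Hence

$$f_L(t)=\int\frac{\gamma_t(dx)}{2\cosh^2\frac{L+Y(x)}2},\qquad Y(x)=\sum_{i=1}^d\ln\cosh\frac{x_i}{\sqrt d}-\ln\cosh x_0 .$$

Suppose that $f_L(t)$ is bounded in $L$ and $d$. Since $\int e^{|Y|}d\gamma_T\le e^T$, we also have $|f_L(t)|\le e^{C_td-|L|}$. Thus $\int|f_L(t)|\,dL=O(d)$. Fourier transformation in $L$ gives, uniformly in real $\omega$,

$$\frac{2\pi\omega}{\sinh\pi\omega}\int e^{i\omega Y}d\gamma_t=O(d).$$

Set $\omega=wd$ with $w\neq0$ fixed. The integral factorizes. Each of the $d$ identical factors tends to $(1-iwt)^{-1/2}$ by dominated convergence. The $x_0$ factor has modulus of order $d^{-1/2}$ by stationary phase, since $\ln\cosh$ has a single critical point and it is nondegenerate. Taking $d$-th roots, we obtain

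$$|1-iwt|\ge e^{-2\pi|w|}.$$

Write $t=a+ib$, where we may assume $b\ne0$. Letting $w\to0$ gives $|b|\le2\pi$. Taking $w=-1/b$ gives $|b|\ln(|b|/a)\le2\pi$. Together these imply

$$|b|\ln(2+1/a)\le2\pi\ln3+2\pi+e^{-1}<14.\qquad∎$$

## 4. Summation of the series

Let $\rho_*=\pi/\sqrt2$ for even $p$, and $\rho_*=\pi/2$ for odd $p$. In either case the vectors of a finite system are at mutual distance at most $\pi/\rho_*$. We use the Borel transform of (2.6) in the form

$$W(y)=\sum_{k\ge0}\frac{a_k\,y^{2k}}{(2k)!}.\tag{4.1}$$

Averaging $W(\sqrt t\,g)$ term by term gives back (2.6).

**Theorem 4.1.** *For each $0<\rho<\rho_*$ there are $\tau=\tau(\rho,p)>0$ and $C=C(\rho,p,r,s)$ such that the following holds for every state and every $|Q|\le1$. The series (4.1) converges near $0$ and extends holomorphically to the strip $|\operatorname{Im}y|<\rho$, where $|W(y)|\le Ce^{(\operatorname{Re}y)^2/\tau}$. Moreover, with $g$ a single Gaussian variable,*

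$$f(t)=Av\,W(\sqrt t\,g),\qquad 0\le t<\tau/2.\tag{4.2}$$

Together with Theorem 3.1, this shows that the coefficients $a_k$ determine $f(t)$ for all $t\ge0$.

The strip is optimal. Take two configurations of equal weight, with overlap $0$ for even $p$ and $-1$ for odd $p$. For $Q=\mathbf 1[q_{1,2}=1]$ and $s=0$ one finds

$$W(y)=\tfrac12+\tfrac12\tanh^2(\pi y/2\rho_*).$$

This has a pole at $i\rho_*$. In particular, (2.6) then has zero radius of convergence.

**Proof of Theorem 4.1.** We adapt the Nevanlinna–Sokal argument [9]. Fix $\rho<\rho'<\rho_*$ and put $\varphi_k=2^kf^{(k)}$. Apply Proposition A.1 to $\Delta^kF$, using Lemma A.3. For small $\tau$, independent of $k$, this gives

$$|\varphi_k(t)|\le C\,(2k)!\,\rho'^{-2k}\qquad\text{on the disc }\operatorname{Re}(1/t)\ge1/\tau.\tag{4.3}$$

For small $\tau$ the disc lies in $\Omega_{A_0}$, so (4.3) passes to all states by Vitali's theorem. By convexity of the disc, $|\varphi_k(t)-a_k|\le|t|\sup|\varphi_{k+1}|$ there. Hence, for real $y$, the integral in

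$$W_k(y)=a_k+\sqrt{\frac\pi2}\,\frac{|y|}{2\pi i}\int_{\operatorname{Re}\zeta=1/\tau}e^{\zeta y^2/2}\,\big[\varphi_k(1/\zeta)-a_k\big]\,\frac{d\zeta}{\sqrt\zeta}$$

converges absolutely. It defines a continuous even function with

$$|W_k(y)|\le C\,(2k+2)!\,\rho'^{-2k}(1+|y|)\,e^{y^2/2\tau}.$$

Laplace inversion in the variable $y^2/2$ gives $Av\,W_k(\sqrt t\,g)=\varphi_k(t)$ for $0<t<\tau$.

Let $V(y)=a_k+\int_0^y(y-y')W_{k+1}(y')\,dy'$. By the heat equation, $Av\,V(\sqrt t\,g)$ has derivative $\varphi_{k+1}/2=\varphi_k'$ and initial value $a_k$. It therefore equals $\varphi_k(t)$. Since $V$ is even, uniqueness of the Laplace transform gives $V=W_k$.

Thus $W_0$ is smooth, $W_0^{(2k)}=W_k$, and the Taylor series of $W_0$ at $0$ is (4.1). Furthermore,

$$|W_0^{(j)}(y)|\le C\,(j+3)!\,\rho'^{-j}(1+y^2)\,e^{y^2/2\tau}\qquad(j\ge0).$$

Taylor expansion about each real point gives the extension and its bound. ∎

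## 5. Stability from finitely many identities

Let $p=2$. A stable state satisfies, for every $n$,

$$E\big(D_0^k\,q_{1,2}^2\big)=0,\qquad k=1,\dots,n.\tag{5.1}$$

These relations involve at most $2n+2$ replicas. The first of them is

$$E\big(q_{1,2}^4-4q_{1,2}^2q_{2,3}^2+3q_{1,2}^2q_{3,4}^2\big)=0.$$

Let $\varepsilon_n(\lambda)$ be the supremum of $|E_{\lambda'K}(q_{1,2}^2)-E(q_{1,2}^2)|$ over $0\le\lambda'\le\lambda$ and over all states satisfying (5.1).

**Theorem 5.1.** *For each $\lambda>0$ there are $I(\lambda)>0$ and $C_\lambda<\infty$ such that, for all large $n$,*

$$\exp\Big[-\frac{\ln^2n}{\lambda^2}-C_\lambda\ln n\Big]\ \le\ \varepsilon_n(\lambda)\ \le\ \exp\big[-I(\lambda)\ln^2n\big].\tag{5.2}$$

*One can take $\lambda^2I(\lambda)\to1$ as $\lambda\to0$. The lower bound is achieved by a state whose first $2n+2$ replicas have the same overlap law as in a Ruelle state.*

### 5.a The upper bound

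Consider more generally two functions $f,\tilde f$ of the form (2.2), with $r=2$ and $s=0$, whose coefficients $a_0,\dots,a_n$ agree. The states and observables may differ. For the theorem, take $Q=q_{1,2}^2$ and let $\tilde f$ be the constant $a_0$.

Fix $\rho<\rho_*$. The function $(W-\tilde W)(y)e^{-y^2/\tau}$ is bounded on the strip $|\operatorname{Im}y|<\rho$, and vanishes at $0$ to order at least $2n$. The map $\tanh(\pi y/4\rho)$ sends the strip conformally onto the unit disc. As is usual in conformal resummation [10], we apply Schwarz's lemma. For real $y$ it gives

$$|W(y)-\tilde W(y)|\le Ce^{y^2/\tau}\Big|\tanh\frac{\pi y}{4\rho}\Big|^{2n}\le C\exp\Big[\frac{y^2}\tau-2ne^{-\pi|y|/2\rho}\Big].$$

Split the average (4.2) at $|y|=y_n=(2\rho/\pi)\ln(n/\ln^3n)$. For $t\le\lambda^2\le\tau/4$ and large $n$,

$$|f(t)-\tilde f(t)|\le Ce^{y_n^2/\tau-2\ln^3n}+C\exp\Big[-\Big(\frac1{2\lambda^2}-\frac1\tau\Big)y_n^2\Big].$$

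Hence any $I(\lambda)<(2\rho^2/\pi^2)(\lambda^{-2}-2/\tau)$ is admissible. Since $2\rho_*^2/\pi^2=1$, letting first $\lambda\to0$ and then $\rho\to\rho_*$ gives the stated asymptotics.

For larger $\lambda$ we use the two-constants theorem. It states that a holomorphic function bounded by $C$ on a domain, and by $\epsilon\le C$ on a segment in it, is bounded on each compact subset by $C(\epsilon/C)^\vartheta$, where $\vartheta>0$ depends only on the geometry. Apply this to $f-\tilde f$ on $\Omega_{A_0}$, with the segment $[\tau/8,\tau/4]$. ∎

### 5.b A state which achieves the lower bound

Consider mutually orthogonal configurations with weights $V_j\prod_{i<j}(1-V_i)$, $j\ge1$, where the $V_j$ are independent with laws $\mathrm{Beta}(\frac12,\frac j2)$. Up to their order, these are the normalized points of a Poisson process of intensity $x^{-3/2}dx$ [11]. This Ruelle state $E^*$ [12] is stable, since multiplying the points by i.i.d. lognormal factors only rescales the intensity.

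The first weight can be written as $V_1=\cos^2(\phi/2)$, with $\phi$ uniform on the circle. Put $m=n+2$. Define $E$ by taking $\phi$ uniform on the $2m$ solutions of $e^{2im\phi}=-1$, and leaving the other $V_j$ unchanged. This is Gauss–Chebyshev quadrature.

Given the other $V_j$, the Gibbs average of an observable on fewer than $2m$ replicas is a trigonometric polynomial in $\phi$ of degree less than $2m$. So $E$ and $E^*$ agree on all such observables. In particular, $E$ satisfies (5.1).

The two free energies can be compared exactly. Write $Z_\lambda=V_1X+(1-V_1)Y$, where $X=e^{\lambda g_1}$ and $Y$ is the normalized contribution of the other configurations. Then

$$Z_\lambda=|a+be^{i\phi}|^2,\qquad a=\tfrac12(\sqrt X+\sqrt Y),\quad b=\tfrac12(\sqrt X-\sqrt Y).$$

The mean of $\ln Z_\lambda$ over the circle is $2\ln a$. Its mean over the $2m$ points is $m^{-1}\ln(a^{2m}+b^{2m})$. Therefore

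$$\Phi(\lambda)-\Phi^*(\lambda)=\frac1m\,Av\,\ln\bigg[1+\Big(\frac{\sqrt X-\sqrt Y}{\sqrt X+\sqrt Y}\Big)^{2m}\bigg].\tag{5.3}$$

The logarithm is nonnegative, and it is at least $\ln(10/9)$ when $X/Y\ge4m^2$.

To bound the probability of this event, write $Y=V_2e^{\lambda g_2}+(1-V_2)Y'$, where $Av\,Y'=e^{\lambda^2/2}$. The event contains the intersection of the four independent events

$$e^{\lambda g_1}\ge8m,\qquad e^{\lambda g_2}\le\frac1m,\qquad Y'\le2e^{\lambda^2/2},\qquad1-V_2\le\frac{e^{-\lambda^2/2}}{2m}.$$

Each of the first two has probability $\exp[-\ln^2m/(2\lambda^2)+O_\lambda(\ln m)]$. The third has probability at least $1/2$. The fourth has probability at least $e^{-\lambda^2/2}/(4m)$, since the density of $V_2$ is at least $1/2$. Hence

$$\Phi(\lambda)-\Phi^*(\lambda)\ge\exp\big[-\lambda^{-2}\ln^2n-C_\lambda\ln n\big].\tag{5.4}$$

Finally, $E^*$ is stable and $E(q_{1,2}^2)=E^*(q_{1,2}^2)$. By (2.5), the left side of (5.4) is thus at most $\lambda^2\varepsilon_n(\lambda)/2$. ∎

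## 6. What integer replicas determine

We return to arbitrary $p$. The moments (2.7) can grow like $e^{\lambda^2n^2/2}$, too fast for the classical uniqueness criteria. Their dependence on $\lambda$ supplies the missing information.

**Theorem 6.1.** *Let $\Lambda\subset(0,\infty)$ be nonempty.*

*(i) Suppose $\sum_{\lambda\in\Lambda}\lambda^{-2}=\infty$. If two states have the same $Av\,Z_\lambda^n$ for all positive integers $n$ and all $\lambda\in\Lambda$, then $Z_\lambda$ has the same law in both, for every $\lambda>0$.*

*(ii) Suppose $\sum_{\lambda\in\Lambda}\lambda^{-2}<\infty$. Then there are two stable states with the same $Av\,Z_\lambda^n$ for all positive integers $n$ and all $\lambda\in\Lambda$, whose free energies $\Phi(\lambda)$ differ for every $\lambda>0$.*

**Proof.** (i) Since $0\le n+M_n\le n^2$, the function $e^{-tn^2/2}E(e^{t(n+M_n)/2})$ is entire, and bounded on the right half-plane. The difference of two such functions vanishes at $\lambda^2$ for each $\lambda\in\Lambda$. These zeros either accumulate at a finite point or violate the Blaschke condition, so the difference is zero.

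By (2.7), the polynomials $E(D_s^k1)$ of the two states agree at all positive integers $s$, and hence identically. By Theorems 4.1 and 3.1, the values $Av\,Z_\lambda^s$ agree for all imaginary $s$ and all $\lambda$. These values determine the law of $\ln Z_\lambda$.

(ii) Let $\xi\in[0,1]$ be random, and set $q_{l,m}=\xi^{1/p}$ for all $l\ne m$. This state is stable, and

$$Av\,Z_\lambda^n=e^{n\lambda^2/2}Av\,e^{\xi\lambda^2n(n-1)/2},\qquad\Phi(\lambda)=\tfrac12\lambda^2(1-Av\,\xi).$$

Enumerate the numbers $\lambda^2n(n-1)/2$, for $\lambda\in\Lambda$ and $n\ge2$, as $z_1,z_2,\dots$. Then $\sum_j1/z_j<\infty$.

We use a construction familiar from the Müntz–Szász theorem [13]. Choose $J$ with $\sum_{j>J}2/z_j<1/4$, let $S(z)=z^{-1}\sinh z$, and put

$$\Psi(z)=z\,S\Big(\frac z{4J+12}\Big)^{J+3}\prod_{j\ge1}\Big(1-\frac z{z_j}\Big)\prod_{j>J}S\Big(\frac{2z}{z_j}\Big).$$

This entire function has exponential type at most $1/2$. For real $y$ one has $(1+y^2)\sin^2(2y)\le4y^2$, so $\Psi(iy)=O(y^{-2})$. By the Paley–Wiener theorem,

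$$e^{z/2}\Psi(z)=\int_0^1e^{z\xi}\varphi(\xi)\,d\xi$$

for a real $\varphi\in L^2$. Thus $\int\varphi=0$ and $\int e^{z_j\xi}\varphi=0$ for all $j$, while $\int\xi\varphi=1$. The normalized positive and negative parts of $\varphi$ are the two required laws of $\xi$. ∎

The accuracy obtainable from finitely many moments is the one found in Section 5.

**Corollary 6.2.** *Let $p=2$. Consider pairs of states whose integer moments of order at most $2n+2$ agree at all strengths. The supremum of $|\Phi(\lambda)-\tilde\Phi(\lambda)|$ over such pairs obeys bounds of the form (5.2), again with $\lambda^2I(\lambda)\to1$ as $\lambda\to0$.*

**Proof.** The lower bound is (5.4). For the upper bound, let $k\le n+1$. The polynomials $E(D_s^k1)$ of the two states agree at $s=0,\dots,2n+2$, and hence identically. Since $D_s1=s[1+(s-1)c_{1,2}]$, for $k\ge1$ their derivative at $s=0$ is $E(D_0^{k-1}(1-c_{1,2}))$. Now apply Section 5.a to $Q=1-c_{1,2}$, and use (2.5). ∎

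## 7. Comments

Letting $n\to\infty$ in Theorem 5.1 shows that the single sequence of identities (5.1) is equivalent to $\Phi(\lambda)$ being proportional to $\lambda^2$. This is the marginal additivity of [1] for linear functions of the fields. The analyticity argument given there applies to bounded functions.

Our estimates concern deformations of fixed strength. They do not justify interchanging $N\to\infty$ with the zero-replica limit for the extensive free energy. The lower bounds hold in the class of all states, and a particular model may do better.

We do not know whether $I(\lambda)$ can be taken arbitrarily close to $\lambda^{-2}$ at every fixed $\lambda$, or whether the narrowing of $\Omega_A$ is necessary for $p=2$.

## A. Appendix

Here we work with a finite system. No constant depends on $d$ or on $\mu$. The set $U_\eta$ was defined in (3.1), and we write $\psi(b)=b^2/(1+b)$.

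**Proposition A.1.** *For each $\eta\in(0,1]$ there are $\epsilon_\eta,C_\eta>0$ with the following property. Suppose $\operatorname{Re}t>0$ and $|t|\ln(2+T)\le\epsilon_\eta$, where $T=1/\operatorname{Re}(1/t)$. Then every bounded holomorphic $F$ on $U_\eta$ satisfies*

$$\Big|\int F\,d\gamma_t\Big|\le C_\eta\sup_{U_\eta}|F|.$$

Rotating all of $\mathbb R^d$ by $\arg\sqrt t$ would make the Gaussian weight positive, but the rotated contour leaves $U_\eta$. We shall rotate only a part $u(x)$ of each point. The remainder $w=x-u$ will be a weighted Gibbs average of the vectors $v$, and the next lemma bounds the cost of leaving it unrotated. The lemma uses Maurey's sampling argument [14], in the spirit of the low-complexity method for nonlinear large deviations [15].

**Lemma A.2.** *Let $\alpha,T,b>0$ and $0<\epsilon\le1$. Suppose that on a measurable set $\mathcal B\subset\mathbb R^d$ we have $w(x)=b\langle\phi_x\,v\rangle_x$, where $\phi_x=\phi_x(v)$ is real and measurable, with $\langle\phi_x^2\rangle_x\le1$. Then*

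$$\int_{\mathcal B}e^{-\frac{|x-w|^2}{2\alpha^2}-\frac{|w|^2}{2T}}\frac{dx}{(2\pi\alpha^2)^{d/2}}\le\exp\Big\{C_\epsilon+\psi(b)\Big[\frac\epsilon{\alpha^2}+C_\epsilon\ln(2+T)\Big]\Big\}.$$

**Proof.** Put $n_0=\lceil(1+b)/(1+T)\rceil$, $n_i=2^in_0$ and $T_i=(1+b)/n_i$. Let $m\ge0$ be the least index with $n_m\ge(1+b)/\epsilon$. Then

$$n_m\le\frac{2(1+b)}\epsilon,\qquad2^m\le\frac2\epsilon\min(1+b,1+T).\tag{A.1}$$

For $x\in\mathcal B$, let $\mathbb P_x$ be the law of independent batches of sizes $n_0,\dots,n_m$, each consisting of independent pairs $(v,\xi)$. Here $v$ has law $\langle-\rangle_x$ and, given $v$, the variable $\xi$ is normal with mean $\phi_x(v)$ and variance one. Set $w_{-1}=0$ and

$$w_i=\frac b{n_i}\sum_{\text{batch }i}\xi v,\qquad H=\frac{|x-w_m|^2}{2\alpha^2}+\sum_{i=0}^m\frac{|w_i-w_{i-1}|^2}{2T_i}.$$

For $i\ge0$, the vector $w_i$ has mean $w$ and mean square error at most $2b^2/n_i$. Also $|w|\le b$, so $|w|^2/T_0\le|w|^2/T+b$. Consequently

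$$\mathbb E_xH\le\frac{|x-w|^2}{2\alpha^2}+\frac{|w|^2}{2T}+\frac{\epsilon\psi(b)}{\alpha^2}+4b(m+1).\tag{A.2}$$

Let $\mathbb P_x^0$ be the same sampling law, but with all the $\xi$ standard normal. The relative entropy of $\mathbb P_x$ with respect to $\mathbb P_x^0$ is at most $\frac12\sum_in_i\le n_m$. Jensen's inequality therefore gives

$$e^{-\mathbb E_xH}\le e^{n_m}\,\mathbb E_x^0e^{-H}.\tag{A.3}$$

Let $\chi_i(x)$ be the product of $e^{x\cdot v}/Z(x)$ over the samples in batches $0,\dots,i$, with $\chi_{-1}=1$. Then $\chi_m(x)$ is the density of $\mathbb P_x^0$ with respect to $\mathbb P_0^0$. Hence

$$\int_{\mathbb R^d}\mathbb E_x^0e^{-H}\frac{dx}{(2\pi\alpha^2)^{d/2}}=\mathbb E_0^0\Big[\prod_{i=0}^me^{-|w_i-w_{i-1}|^2/2T_i}\ Av_g\,\chi_m(w_m+\alpha g)\Big].\tag{A.4}$$

For any $y,y'\in\mathbb R^d$, a Gaussian shift followed by Jensen's inequality gives

$$
\begin{aligned}
Av_g\,\chi_i(y+\sqrt{T_i}\,g)&\ge e^{-|y'|^2/2T_i}\exp\big[Av_g\ln\chi_i(y+y'+\sqrt{T_i}\,g)\big]\\
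&\ge e^{-|y'|^2/2T_i}\,e^{-(1+b)}\,\chi_i(y+y').
\end{aligned}\tag{A.5}
$$

The second step uses $Av_g\ln Z(x+\sqrt{T_i}\,g)\le\ln Z(x)+T_i/2$, and the fact that $\chi_i$ has fewer than $2n_i$ factors.

Apply (A.5) in (A.4), with $i=m$ and $y'=w_m-w_{m-1}$. At the cost of a factor $e^{1+b}$, the last exponential disappears and the argument of $\chi_m$ becomes $w_{m-1}+\sqrt{\alpha^2+T_m}\,g$. This argument does not involve batch $m$, so averaging over that batch turns $\chi_m$ into $\chi_{m-1}$. Repeating the step shows that (A.4) is at most $e^{(1+b)(m+1)}$.

By (A.2) and (A.3), the logarithm of the integral in the lemma is thus at most

$$\epsilon\psi(b)/\alpha^2+C_\epsilon(1+b)(m+1).$$

By (A.1), the last term is bounded for $b\le1$. For $b\ge1$ it is at most $C_\epsilon\psi(b)\ln(2+T)$, since then $1+b\le4\psi(b)$. ∎

**Proof of Proposition A.1.** Write $\sqrt t=\alpha(1+i\kappa)$ with $\alpha>0$ and $|\kappa|<1$. Thus $\alpha^2\le|t|\le2\alpha^2$. We take $\epsilon_\eta$ small enough that $\alpha\le1$.

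*The contour.* Let $\Sigma=\langle vv^{\mathsf T}\rangle_x$, a positive semidefinite matrix of trace one. Define $\theta=\theta(x)\ge0$ and $u=u(x)$ by

$$u=Rx,\qquad R=(1+\theta\Sigma)^{-1},\qquad u\cdot\Sigma u=\frac{\eta\,\theta}{1+\theta}.\tag{A.6}$$

As a function of $\theta$, the left side of the last equation is nonincreasing and tends to zero. The right side increases from zero with positive derivative. So the solution is unique, and it is smooth in $x$ by the implicit function theorem. Put $w=x-u$. Then

$$w=\theta\,\langle(u\cdot v)\,v\rangle_x,\qquad u\cdot w=\eta\,\psi(\theta).\tag{A.7}$$

The new contour is $z(x)=x+i\kappa u(x)$.

*The Jacobian.* Let $h=\Sigma u$ and $B=\langle(u\cdot v)\,v\,(v-\langle v\rangle_x)^{\mathsf T}\rangle_x$, so that $(d\Sigma)u=B\,dx$. Denote the trace norm by $\|\cdot\|_1$. By (A.6) and the Cauchy–Schwarz inequality, $\|B\|_1\le1$ and $|B^{\mathsf T}u|\le2\eta$. Differentiating (A.6) gives

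$$du=R\,[(1-\theta B)\,dx-h\,d\theta],\qquad2h\cdot du+u\cdot B\,dx=\eta(1+\theta)^{-2}d\theta.$$

We eliminate $d\theta$. With $\Theta=2h\cdot Rh+\eta(1+\theta)^{-2}$, the Jacobian matrix $u'$ satisfies

$$1-u'=(1-R)+\theta RB+\frac{2Rh\,h^{\mathsf T}R}{\Theta}(1-\theta B)+\frac{Rh\,u^{\mathsf T}B}{\Theta}.$$

Each of the first two terms has trace norm at most $\theta$. Since $R^2\le R$, we have both $\Theta\ge2|Rh|^2$ and $\Theta\ge2\sqrt{2\eta}\,|Rh|/(1+\theta)$. So each of the last two terms has trace norm at most $1+\theta$. Using $|\det(1+X)|\le e^{\|X\|_1}$, we obtain

$$\|1-u'\|_1\le2+4\theta,\qquad|\det(1+i\kappa u')|\le|1+i\kappa|^d\,e^{2+4\theta}.\tag{A.8}$$

*The change of contour.* For $\kappa'$ between $0$ and $\kappa$, the point $z=x+i\kappa'u(x)$ lies in $U_\eta$ by (A.6). In an eigenbasis of $R$,

$$z\cdot z=\sum_jx_j^2(1+i\kappa'R_j)^2,\qquad0<R_j\le1.$$

Each factor $(1+i\kappa'R_j)^2$ has modulus at least one, and argument between $0$ and $\arg t$. Hence $\operatorname{Re}(z\cdot z/t)\ge|x|^2/T$. Also $|u|\le|x|$ and $\eta\psi(\theta)\le|x|^2$, so $u$ and $u'$ grow at most polynomially. Stokes' theorem therefore moves the integral from $\mathbb R^d$ to the new contour, with no contribution from infinity.

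On that contour $z=(1+i\kappa)u+w$, and

$$\operatorname{Re}\frac{z\cdot z}{2t}=\frac{|u|^2}{2\alpha^2}+\frac{u\cdot w}{|t|}+\frac{|w|^2}{2T}.$$

The factor $|1+i\kappa|^d$ in (A.8) turns $|2\pi t|^{-d/2}$ into $(2\pi\alpha^2)^{-d/2}$. It remains to bound

$$\int\exp\Big[-\frac{|x-w|^2}{2\alpha^2}-\frac{|w|^2}{2T}-\frac{\eta\psi(\theta)}{|t|}+4\theta\Big]\frac{dx}{(2\pi\alpha^2)^{d/2}}.\tag{A.9}$$

*Summation over shells.* For $j\ge1$ let $b=j\alpha$ and $\mathcal B_j=\{x:\ (j-1)\alpha\le\theta<j\alpha\}$. On this set

$$\frac{\eta\psi(\theta)}{|t|}\ge\frac{\eta\psi(b)}{8\alpha^2}-1,\qquad\theta\le1+\psi(b).$$

For the first inequality, use $\theta\ge b/2$ if $j\ge2$, and $\psi(b)\le\alpha^2$ if $j=1$.

By (A.7), Lemma A.2 applies on $\mathcal B_j$ with $\phi_x=(\theta/b)\,u\cdot v$. Take $\epsilon=\eta/16$. The contribution of $\mathcal B_j$ to (A.9) is then at most

$$C\exp\Big\{-\psi(b)\Big[\frac\eta{16\alpha^2}-C\ln(2+T)\Big]\Big\},$$

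where $C$ depends only on $\eta$. For small $\epsilon_\eta$ the bracket is at least $\eta/(32\alpha^2)$. Since $\psi(b)/\alpha^2\ge j/2$, the contribution is at most $Ce^{-\eta j/64}$, which is summable. ∎

The last lemma gives the growth of the derivatives. By the example in Section 4, its threshold $\rho_*$ is optimal.

**Lemma A.3.** *For $0<\rho<\rho_*$ there are $\eta=\eta(\rho,p)\in(0,1]$ and $C=C(\rho,p,r,s)$ such that the function $F$ of (2.3) satisfies $|\Delta^kF|\le C(2k)!\,\rho^{-2k}$ on $U_\eta$, for all $k\ge0$.*

**Proof.** Replacing $\mu$ by $\langle-\rangle_x$, it suffices to consider a point $z=iy$ with $\langle(y\cdot v)^2\rangle_0<\eta$. Fix $\rho<\rho_1<\rho_*$.

By Markov's inequality, the closed set $\mathcal A=\{g':\langle e^{|g'\cdot v|}\rangle_0\le7\}$ has standard Gaussian measure at least $1/2$. Let $\ell$ be the distance from the Gaussian vector $g$ to $\mathcal A$. The Gaussian isoperimetric inequality [16] states that $\mathbb P(\ell>a)$ is at most the one-dimensional standard Gaussian tail at $a$. In particular, $Av\,\ell^{2k}\le(2k-1)!!$.

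Write $g=g'+g''$ with $g'\in\mathcal A$ and $|g''|=\ell$. Let $\beta$ be the midpoint of the range of $g''\cdot v$. Take $L\ge\rho_1$, and let $\zeta$ be complex with $|\zeta|\le\rho_1/(\ell+L)$.

The numbers $e^{\zeta g''\cdot v}$ have moduli in $[e^{-\rho_1},e^{\rho_1}]$. Since the vectors $v$ are within distance $\pi/\rho_*$ of each other, the arguments of these numbers are within $\pi\rho_1/(2\rho_*)<\pi/2$ of $\beta\operatorname{Im}\zeta$. Moreover,

$$\big\langle|e^{iy\cdot v+\zeta g'\cdot v}-1|\big\rangle_0\le\sqrt\eta+7\rho_1/L.$$

It follows that

$$\operatorname{Re}\big[e^{-i\beta\operatorname{Im}\zeta}Z(z+\zeta g)\big]\ge e^{-\rho_1}\cos\frac{\pi\rho_1}{2\rho_*}-e^{\rho_1}\Big(\sqrt\eta+\frac{7\rho_1}L\Big).$$

Choose $\eta$ small and $L$ large, so that the right side is a positive constant. Then $\ln Z(z+\zeta g)$ continues analytically to the disc, with imaginary part at most $\rho_1+\pi/2$ in absolute value. The sum over $v_1,\dots,v_r$ in (2.3) has modulus at most $(7e^{\rho_1})^r$. Thus $|F(z+\zeta g)|\le C$ on the disc.

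Wick's formula and Cauchy's estimate now give

$$(2k-1)!!\,|\Delta^kF(z)|=\Big|Av\,\partial_\zeta^{2k}F(z+\zeta g)\big|_{\zeta=0}\Big|\le C\,(2k)!\,\rho_1^{-2k}\,Av\,(\ell+L)^{2k}.$$

Since $((2k-1)!!)^{1/2k}\to\infty$, Minkowski's inequality bounds the last average by $C(2k-1)!!\,(\rho_1/\rho)^{2k}$. ∎
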